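# A Few Fixed Trajectory Lengths Provably Accelerate Metropolized Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo (HMC) uses long trajectories to avoid diffusive motion. A single trajectory length, however, can resonate with the target, and the cost then grows linearly in the condition number $\kappa$. The known square-root guarantees for Metropolized HMC with full momentum refreshment draw the length at random from a wide range. This leaves open whether the randomness is needed, and how many different lengths acceleration requires.

We answer both questions. For smooth log-concave targets with Lipschitz Hessian, a deterministic cycle of $k$ lengths mixes from a warm start in $\tilde O(\kappa^{2^{k-1}/(2^k-1)})$ gradient evaluations in fixed dimension, where $\kappa$ includes the Hessian's Lipschitz constant. The exponent is optimal for every $k$, even among random schedules. Thus two lengths give $\kappa^{2/3}$. A doubly logarithmic number of lengths gives $\tilde O(d^{1/4}\sqrt\kappa)$ in dimension $d$. We also show that every law on even lengths can be replaced by a deterministic sequence that loses only a universal constant in relaxation cost. This holds on every target, up to a term measuring the integrator's energy error.

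## 1 Introduction

HMC [1, 3] is a standard method for sampling in Bayesian learning. Each transition draws a fresh momentum, takes a number of integrator steps, and accepts or rejects the endpoint. That number is the **trajectory length**, and it is also the cost of the transition in gradient evaluations.

Short trajectories move diffusively. Long trajectories suffer from **resonance**: a component of the target may complete a whole number of oscillations and return to its starting point. No single length avoids both effects [4, 5]. The classical remedy is to draw the length at random [2], and this is now known to give square-root acceleration [10–13].

Much less is known about deterministic schedules. Wang and Wibisono [14] accelerate HMC with Chebyshev integration times. Their proof needs the exact flow and a Gaussian target, for which all the transition kernels commute. We know of no accelerated guarantee for the Metropolized algorithm with deterministic lengths and full refreshment. Nor do we know of any result that determines how the cost depends on the **number of distinct lengths**.

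**Table 1.** Optimal gradient complexity of Metropolized HMC in fixed dimension, omitting logarithms. The upper bounds use deterministic cycles. The lower bounds also cover random schedules.

| Distinct lengths | 1 | 2 | 3 | $k$ | $\log_2\log_2\kappa$ |
|---|---|---|---|---|---|
| Complexity | $\kappa$ (known) | $\kappa^{2/3}$ | $\kappa^{4/7}$ | $\kappa^{2^{k-1}/(2^k-1)}$ | $\kappa^{1/2}$ |

Our contributions are as follows.

- We give an ordering of reversible kernels under which their Dirichlet forms add up without loss, although the kernels need not commute (Lemma 2).
- We prove the upper bounds of Table 1 for the leapfrog integrator with Metropolis adjustment. With doubly logarithmically many lengths, the cost is $\tilde O(d^{1/4}\sqrt\kappa)$ (Theorem 1).
- We prove matching lower bounds on one-dimensional Gaussians (Theorem 2).
- We derandomize every law on even lengths, with no convexity or smoothness assumption on the target (Theorem 3).

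## 2 Metropolized HMC Revisited and Related Works

**Problem.** We sample from $\pi\propto e^{-V}$ on $\mathbb R^d$. For $z=(x,v)$, let $H(z)=V(x)+|v|^2/2$, and let $\Pi$ be the probability measure with density $w\propto e^{-H}$. An initial law is *$\beta$-warm* if its density with respect to $\pi$ is at most $\beta$.

**Integrator.** An integrator is a volume-preserving bijection $\Phi$ of $\mathbb R^{2d}$ with $F\Phi F=\Phi^{-1}$, where $F(x,v)=(x,-v)$. Examples are the exact Hamiltonian flow for time $h$ and the leapfrog map $\Phi_h$:

$$x'=x+hv-\tfrac{h^2}{2}\nabla V(x),\qquad v'=v-\tfrac h2\big(\nabla V(x)+\nabla V(x')\big).$$

We write $z_l=(x_l,v_l)=\Phi^lz$ and $w_l=w(z_l)$ for $l\in\mathbb Z$.

> **Algorithm 1: the HMC transition $P_n$ of length $n$.**
> Given $x$, draw $v\sim\mathcal N(0,I)$ and compute $z_n=\Phi^n(x,v)$.
> Move to $x_n$ with probability $\min\{1,w_n/w_0\}$. Otherwise stay at $x$.

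**Dirichlet forms.** The norm $\|\cdot\|$ is that of $L^2(\pi)$ or $L^2(\Pi)$. Variances of functions are taken under $\pi$, and $\operatorname{osc}g=\sup g-\inf g$. The letters $c,C$ denote positive universal constants. The kernel $P_n$ is self-adjoint on $L^2(\pi)$, and we use the two forms

$$\mathcal E_n(g)=\langle g,(I-P_n)g\rangle=\tfrac12\int\min(w_0,w_n)\big(g(x_n)-g(x_0)\big)^2dz,$$

$$\mathcal D_n(g)=\langle g,(I-P_n^2)g\rangle=\mathbb E\big(g(X')-P_ng(X)\big)^2, \tag{1}$$

where $X\sim\pi$ and $X'\sim P_n(X,\cdot)$. A transition maps the density $f$ of the chain, taken with respect to $\pi$, to $P_nf$. The $\chi^2$-divergence from $\pi$ equals $\operatorname{Var}f$.

**Assumptions.** Only Proposition 1 and Theorem 1 use the following.

**A.1** [Convexity and smoothness] $V\in C^3$ and $0\preceq\nabla^2V\preceq LI$.

**A.2** [Lipschitz Hessian] $\|\nabla^2V(x)-\nabla^2V(y)\|_F\le M|x-y|$.

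**A.3** [Poincaré inequality] $m\operatorname{Var}f\le\|\nabla f\|^2$ for all locally Lipschitz $f$, where $0<m\le L$.

Assumption A.3 holds whenever $V$ is $m$-strongly convex. We define

$$\kappa=\frac Lm+\frac M{m^{3/2}},$$

which is the usual condition number for Gaussian targets.

### 2.1 Related Works

**One length.** Chen and Vempala [4] establish the linear dependence on the condition number for exact HMC. Lee, Shen and Tian [5] prove lower bounds for Metropolized HMC. From a warm start, length one costs $\tilde O(\sqrt d\,L/m)$ [6]. Under A.2, a longer fixed length improves the dimension factor to $d^{1/4}$ [7]. Warm starts are constructed in [8].

**Random lengths.** Randomized HMC [2, 9] is accelerated for the exact flow [10, 12], and for the Metropolized algorithm on Gaussians [11]. The closest work is that of Bou-Rabee [13], who proves square-root acceleration of Metropolized HMC beyond Gaussians for random times with a non-resonant law. Acceleration with random lengths is therefore not our claim. We remove the randomness and determine how many lengths are needed.

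**Deterministic lengths.** Besides [14], deterministic integration times have been used to accelerate convex optimization [15].

**Techniques.** Lemma 1 uses the digit decomposition behind exact averaging on one-peer exponential graphs [17], whose mixed-radix form appears in [18]. The ordering in Lemma 2 is that of multigrid W-cycles [19] and silver stepsizes [20]. The doubly exponential spacing of lengths is familiar from batched bandits [21]. Proposition 1 uses a test function from hypocoercivity [10, 22] and is stated as a weak Poincaré inequality [23].

**Note.** We consider full momentum refreshment, one step size, and schedules that do not depend on the state of the chain. Persistent momentum is a different route to acceleration [16], and our lower bound does not apply to it.

## 3 A Few Lengths Control an Entire Trajectory

A random length probes the variation of a function along a whole trajectory. We measure that variation by the **window variance**

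$$\mathcal V_N(g)=\int w_*(z)\,\operatorname{var}\big(g(x_0),g(x_2),\dots,g(x_{2N-2})\big)\,dz,\qquad w_*=\min_{0\le l\le2N}w_l .$$

Here $\operatorname{var}$ is the variance of a uniformly chosen entry of the list.

**Lemma 1** (Digit decomposition). *Let $1=n_0<n_1<\dots<n_k=N$ have integer ratios $b_j=n_{j+1}/n_j$. For every target, every integrator and every bounded $g$,*

$$\mathcal V_N(g)\le\sum_{j<k}(b_j-1)^2\,\mathcal D_{n_j}(g).$$

(See Appendix A.)

**Remark 1.** Length $n_j$ must be used about $b_j^2$ times, at total cost $n_{j+1}^2/n_j$. Short lengths are cheap to repeat, so they can be spaced much more widely than a geometric sequence.

For log-concave targets, a window of duration $\Theta(m^{-1/2})$ controls the variance under $\pi$.

**Proposition 1** (Window inequality). *There are universal constants $K_0\ge8$ and $\varepsilon_0\in(0,1)$ with the following property. Assume A.1–A.3 and use the leapfrog integrator. Let $\ell\ge1$, $h>0$ and $N\in\mathbb N$ satisfy*

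$$h^2\ell^2\sqrt d\,m\kappa\le\varepsilon_0,\qquad K_0\le2Nh\sqrt m\le2K_0 .$$

*Then every bounded $g$ satisfies*

$$\operatorname{Var}g\le C\big(\mathcal V_N(g)+\mathcal D_1(g)\big)+CNd\,e^{-\ell}(\operatorname{osc}g)^2 .$$

(See Appendix C.)

## 4 Nested Cycles Add Up Dirichlet Forms

Section 3 bounds a sum of Dirichlet forms, which describes a random choice among kernels. A deterministic schedule is a product of kernels. For general orderings, passing from the sum to the product can lose polynomial factors in the number of kernels [24]. The following ordering avoids that loss. Let $\nu(t)$ be the exponent of $2$ in the integer $t$.

**Lemma 2** (Nested product). *Let $B_0,\dots,B_{K-1}$ be self-adjoint operators with $0\preceq B_i\preceq I$, and let $Q=B_{\nu(1)}B_{\nu(2)}\cdots B_{\nu(2^K-1)}$. Then*

$$0\preceq Q\preceq(I+S)^{-1},\qquad S=\sum_{t=1}^{2^K-1}\big(I-B_{\nu(t)}\big).$$

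(See Appendix B.)

**Nested cycle.** Take lengths $n_0,\dots,n_{k-1}$ and counts $r_0>\dots>r_{k-1}\ge1$ that are powers of two. For $t=1,\dots,2r_0-1$, make two transitions of length $n_j$ if $2^{\nu(t)}=r_0/r_j$, and skip $t$ if there is no such $j$.

The cycle costs $2\sum_jr_jn_j$ integrator steps. Lemma 2 applies with each $B_i$ equal to some $P_{n_j}^2$ or to $I$, and

$$\langle g,Sg\rangle=\sum_jr_j\mathcal D_{n_j}(g). \tag{2}$$

**Corollary 1.** *Suppose that $\operatorname{Var}g\le A\langle g,Sg\rangle+\zeta(\operatorname{osc}g)^2$ for all bounded $g$, where $A\ge1$. After $i$ nested cycles, a bounded initial density $f_0$ becomes a density $f$ with*

$$\operatorname{Var}f\le\Big(1-\frac1{2A}\Big)^i\operatorname{Var}f_0+2\zeta(\operatorname{osc}f_0)^2 .$$

*The bound remains valid if other HMC transitions are made between or after the cycles.*

## 5 HMC with Deterministic Schedules

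**Acceleration with $k$ lengths.** Combining the two preceding sections gives our upper bound.

**Theorem 1.** *Assume A.1–A.3, a $\beta$-warm start and an accuracy $\xi\in(0,1)$. Use the leapfrog integrator with*

$$\ell=C\log\frac{2d\kappa\beta}{\xi},\qquad h=\frac{c}{\ell\,d^{1/4}\sqrt{m\kappa}} .$$

*There is a power of two $N=\Theta(\ell d^{1/4}\sqrt\kappa)$ for which the following hold.*

1. *For every $k\ge1$, repeating a nested cycle with at most $k$ lengths reaches $\chi^2$-divergence $\xi^2$ in $O\big(kN^{2^k/(2^k-1)}\log(2\beta/\xi)\big)$ gradient evaluations.*
2. *With at most $\lceil\log_2\log_2N\rceil$ lengths, $O\big(N\log(2\beta/\xi)\big)$ evaluations suffice.*

(See Appendix D.1.)

**Remark 2.** For $k=2$, the schedule alternates two transitions of length $n\asymp N^{2/3}$ with $\Theta(n)$ transitions of length one.

**Remark 3.** Part 2 gives $\tilde O(d^{1/4}\sqrt{L/m})$ when $M=O(L\sqrt m)$. When $M=O(L^{3/2})$, the scaling used in [7], it gives $\tilde O(d^{1/4}(L/m)^{3/4})$. In both cases it keeps the dimension factor of [7] and beats the linear dependence on $L/m$ that one length forces.

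**Optimality.** The exponent of $\kappa$ in Theorem 1 cannot be improved for any $k$.

**Theorem 2.** *Fix $0<m\le L$, a leapfrog step size $h\le L^{-1/2}$ and any $k$ lengths, and put $\kappa=L/m$. There are a target $\mathcal N(0,\omega^{-2})$ with $m\le\omega^2\le L$ and a $2$-warm start with the following property. Every schedule of these lengths whose total cost is at most*

$$\frac{c\,\kappa^{1/(2^{k+1}-2)}}{h\sqrt m}$$

*ends at total variation distance at least $1/4$ from the target. The schedule may be random, provided it is independent of the chain's own randomness. In particular, $\Omega(\kappa^{2^{k-1}/(2^k-1)})$ gradient evaluations are necessary.*

(See Appendix D.2.)

**Remark 4.** Fix $d$, $\beta\ge2$ and a small $\xi$. By Theorems 1 and 2, a total integration time of $O(m^{-1/2})$ is achievable with $\log_2\log_2\kappa+O(1)$ lengths and requires $\log_2\log_2\kappa-O(1)$ of them.

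**Derandomization on arbitrary targets.** Let $\mu$ be a law on the positive even integers with finite mean $\bar n$. Randomized HMC with this law has Dirichlet form $\mathcal E_\mu=\mathbb E_{n\sim\mu}\mathcal E_n$. We measure the energy error by

$$\delta_n=\Pi\Big(\max_{|l|\le8n}|H(z_l)-H(z)|>1\Big),\qquad\delta_\mu=\mathbb E_{n\sim\mu}\delta_n .$$

**Theorem 3.** *There is a deterministic sequence of lengths, depending only on $\mu$, with the following property for every target and every integrator. Suppose that, for some $\gamma\in(0,1]$ and $\zeta\ge0$,*

$$\gamma\operatorname{Var}g\le\mathcal E_\mu(g)+\zeta(\operatorname{osc}g)^2\quad\text{for all bounded }g .$$

*Start from a bounded density $f_0$ and follow the sequence for as long as a budget of $B$ integrator steps allows. The resulting density $f_B$ satisfies*

$$\operatorname{Var}f_B\le2e^{-c\gamma B/\bar n}\operatorname{Var}f_0+\frac{4\zeta+2\delta_\mu}{\gamma}(\operatorname{osc}f_0)^2 .$$

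*Moreover, a single sequence depending only on $n_{\max}$ works for all $\mu$ supported in $[2,n_{\max}]$, with $\bar n$ replaced by $\bar n\lceil\log_4n_{\max}\rceil$.*

(See Appendix D.3.)

**Remark 5.** For the exact flow, $\delta_\mu=0$, and even lengths are no restriction because $h$ can be halved. Take $\zeta=0$, so that $\gamma$ is a spectral gap. The deterministic sequence then matches the relaxation cost $\bar n/\gamma$ of randomized HMC up to a universal constant. This includes multimodal targets.

## 6 Conclusion and Future Works

We determined the optimal condition-number exponent of Metropolized HMC for every number of trajectory lengths, and showed that deterministic cycles attain it. Three questions remain. The dimension dependence for a fixed $k$ is not optimized here. Theorem 1 needs a Lipschitz Hessian and a warm start. For the leapfrog integrator, Theorem 3 compares only with laws on even lengths.

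## Appendix A: Proof of Lemma 1

From $X\sim\pi$, run Algorithm 1 with momenta $v$ and $-v$, using the same uniform variable for both acceptance tests. Both outputs $X_\pm$ have law $P_n(X,\cdot)$. Hence (1) gives $\mathbb E(g(X_+)-g(X_-))^2\le4\mathcal D_n(g)$.

The two proposals are $x_n$ and $x_{-n}$. Both are accepted with probability $\min(w_{-n},w_0,w_n)/w_0$. Since $\Phi^n$ preserves volume, we may shift all indices by $n$ and obtain

$$\int\min(w_0,w_n,w_{2n})\big(g(x_{2n})-g(x_0)\big)^2dz\le4\mathcal D_n(g). \tag{3}$$

Put $y_i=g(x_{2i})$. A uniform index in $\{0,\dots,N-1\}$ can be written as $\sum_jd_jn_j$, where the digits $d_j$ are independent and uniform on $\{0,\dots,b_j-1\}$. By the Efron–Stein inequality, $\operatorname{var}(y)$ is at most the sum over $j$ of the mean variance in $d_j$ with the other digits fixed.

A list of $b$ numbers has variance at most one quarter of its squared range. By Cauchy–Schwarz, this is at most $(b-1)/4$ times the sum of its $b-1$ squared increments.

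For digit $j$, each increment has the form $y_{i+n_j}-y_i$. Since $w_*\le\min(w_{2i},w_{2i+n_j},w_{2i+2n_j})$, inequality (3) and a shift of indices give

$$\int w_*(y_{i+n_j}-y_i)^2dz\le4\mathcal D_{n_j}(g).$$

Digit $j$ therefore contributes at most $(b_j-1)^2\mathcal D_{n_j}(g)$. ∎

## Appendix B: Nested Cycles

**Proof of Lemma 2.** Let $Q_0=I$ and $Q_{i+1}=Q_iB_iQ_i$. Then $Q=Q_K\succeq0$.

Suppose first that every $B_i$ has a bounded inverse, and put $X=Q_i^{-1}$. Expanding $(X-B_i)B_i^{-1}(X-B_i)\succeq0$ gives $XB_i^{-1}X\succeq2X-B_i$. Equivalently,

$$Q_{i+1}^{-1}-I\succeq2(Q_i^{-1}-I)+(I-B_i).$$

By induction, $Q^{-1}-I\succeq\sum_i2^{K-1-i}(I-B_i)=S$. Inversion reverses the order of positive definite operators, which proves the claim in this case. In general, replace $B_i$ by $(1-\epsilon)B_i+\epsilon I$ and let $\epsilon\to0$. ∎

**Proof of Corollary 1.** Write $S=r(I-\bar P)$, where $r=\sum_jr_j$ and $\bar P$ is a $\pi$-reversible Markov kernel. Then $(I+S)^{-1}$ is a geometric mixture of the powers of $\bar P$, so it is also a $\pi$-reversible Markov kernel.

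Let $f$ be bounded with mean zero, and put $g=(I+S)^{-1}f$. Then $g$ has mean zero, $\operatorname{osc}g\le\operatorname{osc}f$, and $f-g=Sg$. Since $Q^2\preceq Q$, Lemma 2 gives

$$\|f\|^2-\|Qf\|^2\ge\|f\|^2-\langle f,g\rangle=\|f-g\|^2+\langle g,Sg\rangle .$$

On the other hand, the hypothesis gives

$$\|f\|^2\le2\|f-g\|^2+2\|g\|^2\le2A\big(\|f-g\|^2+\langle g,Sg\rangle\big)+2\zeta(\operatorname{osc}f)^2 .$$

Hence

$$\|Qf\|^2\le\Big(1-\frac1{2A}\Big)\|f\|^2+\frac\zeta A(\operatorname{osc}f)^2 .$$

No HMC transition increases variance or oscillation, so we can iterate this bound. ∎

## Appendix C: Proof of Proposition 1

### C.1 Notation and preliminaries

Put $T=2Nh$ and $\varepsilon=h^2\ell^2\sqrt d\,m\kappa\le1$. In this appendix, $C$ does not depend on $K_0$ or $\varepsilon_0$, which are fixed at the end. The definition of $\kappa$ and A.2 give

$$h^2L\sqrt d\,\ell^2\le\varepsilon,\qquad h^2M\sqrt d\,\ell^2\le\varepsilon\sqrt m,\qquad h\sqrt m\le h\sqrt L\le1,\qquad|\nabla\Delta V|\le M\sqrt d. \tag{4}$$

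**Interpolation.** For $t=lh+s$ with $0\le s<h$, let $\Psi_t=\Phi_s\circ\Phi_h^l$ and $z(t)=(x(t),v(t))=\Psi_tz$. Each $\Psi_t$ preserves volume. The path is continuous and piecewise $C^1$.

For a point $z=(x,v)$, the position of $\Phi_s^{-1}z$ is $y=x-sv-\frac{s^2}2\nabla V(x)$. Define

$$R_s(z)=\tfrac12\big[\nabla V(x)-\nabla V(y)-\nabla^2V(x)(x-y)\big].$$

Its Jacobian in $v$ is

$$D_vR_s=\tfrac s2\big(\nabla^2V(y)-\nabla^2V(x)\big). \tag{5}$$

At the point $z(t)$ we have $y=x_l$, and we write $R(t)=R_s(z(t))$. Differentiating the leapfrog formulas in $s$ gives

$$\dot x=v+a,\qquad\dot v=-\nabla V(x)+\nabla^2V(x)\,b+R, \tag{6}$$

where $a=\frac s2\big(\nabla V(x(t))-\nabla V(x_l)\big)$ and $b=\frac{s^2}4\nabla V(x_l)$.

**Energy identity.** A leapfrog step of size $s$ from position $y$ to position $x$ changes $H$ by

$$\Big[V(x)-V(y)-\tfrac12\big(\nabla V(x)+\nabla V(y)\big)\cdot(x-y)\Big]+\tfrac{s^2}8\big(G(x)-G(y)\big),\qquad G=|\nabla V|^2 .$$

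The gradient of the bracket in $x$ is $R_s$. Summing over steps,

$$H(z(t))-H(z)=\int_0^tR\cdot\dot x\,dt'+\tfrac{h^2}8\big(G(x_l)-G(x_0)\big)+\tfrac{s^2}8\big(G(x(t))-G(x_l)\big). \tag{7}$$

**A change of variables.** Let $e^{-U}$ be a probability density with $\nabla^2U\preceq L'I$. Let $q$ be a $C^1$ vector field on an open convex set $O$, with symmetric Jacobian and $|\lambda|\,\|Dq\|_{\rm op}\le\frac12$ on $O$. The map $x\mapsto x+\lambda q(x)$ is then injective on $O$, so

$$\int_Oe^{-U(x+\lambda q)}\det(I+\lambda Dq)\,dx\le1 .$$

Using the bound on $\nabla^2U$ and $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we get

$$\int_O\exp\Big(-\lambda(\nabla U\cdot q-\operatorname{div}q)-\lambda^2\big(\tfrac{L'}2|q|^2+\|Dq\|_F^2\big)\Big)e^{-U}dx\le1. \tag{8}$$

### C.2 Concentration lemma

**Lemma 3.** *For each $s\in[0,h]$, let $\mathcal T_s$ be the set of points satisfying*

- *(T1) $|v|\le C\sqrt{d\ell}$ and $|\nabla V(x)|\le C\sqrt{Ld\ell}$;*
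- *(T2) $h^2|G(x)-\pi(\Delta V)|\le C\varepsilon$;*
- *(T3) $h^2|v\cdot\nabla\Delta V(x)|\le C\varepsilon\sqrt m$;*
- *(T4) $|R_s|+|v\cdot R_s-\operatorname{div}_vR_s|\le C\varepsilon\sqrt m$.*

*Then $\Pi(\mathcal T_s^c)\le Ce^{-\ell}$.*

**Proof.** Each probabilistic bound below fails with probability at most $Ce^{-\ell}$.

*(T1).* The bound on $v$ is a Gaussian tail bound. Apply (8) to $\pi$ with $q=\nabla V$ and $\lambda=-1/(2L)$. This gives $\pi(e^{3G/(8L)})\le e^{3d/4}$, and Markov's inequality bounds $G$.

*(T2).* Apply (8) with the same $q$ and $\lambda=\pm1/(2L\sqrt d)$. Markov's inequality and (T1) give

$$|G-\Delta V|\le2L\sqrt d\Big(\ell+\frac G{8Ld}+\frac14\Big)\le CL\sqrt d\,\ell .$$

Under A.3, a $1$-Lipschitz function deviates from its mean by more than $C\ell/\sqrt m$ with probability at most $Ce^{-\ell}$ [25]. Thus $|\Delta V-\pi(\Delta V)|\le C\ell M\sqrt{d/m}$. Now use (4).

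*(T3).* Given $x$, the variable $v\cdot\nabla\Delta V(x)$ is a centered Gaussian with variance at most $M^2d$.

*(T4).* If $M=0$ then $R_s=0$, so assume $M>0$. Fix $x$ satisfying (T1), and let $O$ be the ball of velocities in (T1), taken open and with Gaussian measure at least $3/4$. By (5),

$$\|D_vR_s\|_F\le\tfrac12Mh^2\big(|v|+h|\nabla V(x)|\big).$$

On $O$ this is at most $J:=CMh^2\sqrt{d\ell}$. Its mean square over all $v$ is at most $J^2$.

Next we bound the mean of $R_s$. Let $\bar y=\mathbb E_vy=x-\frac{s^2}2\nabla V(x)$. The heat equation and (4) give $|\mathbb E_v\nabla V(y)-\nabla V(\bar y)|\le\frac12s^2M\sqrt d$. Taylor's formula gives

$$|\nabla V(\bar y)-\nabla V(x)-\nabla^2V(x)(\bar y-x)|\le CMh^4Ld\ell\le CJ .$$

Hence $|\mathbb E_vR_s|\le CJ$, and the Gaussian Poincaré inequality yields $\mathbb E_v|R_s|^2\le CJ^2$.

The set $\{v\in O:|R_s|\le CJ\}$ therefore has Gaussian measure at least $1/2$. Its $\sqrt{2\ell}$-neighborhood has measure at least $1-e^{-\ell}$. Since $R_s$ is $J$-Lipschitz on $O$, we obtain $|R_s|\le CJ\sqrt\ell$.

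Finally, apply (8) to the Gaussian density on $O$, with $q=R_s$ and $\lambda=\pm1/(2J)$. This gives

$$|v\cdot R_s-\operatorname{div}_vR_s|\le2J\Big(\ell+\frac{|R_s|^2}{8J^2}+\frac14\Big)\le CJ\ell .$$

By (4), $J\ell\le C\varepsilon\sqrt m$. ∎

### C.3 Energy lemma

**Lemma 4.** *Let $\eta=CK_0\varepsilon$ and $\delta=CNde^{-\ell}$, and suppose $\eta\le\frac12$. There is a set $\mathcal G$ of initial points with $\Pi(\mathcal G^c)\le\delta$ on which, for all $t\le T$,*

$$|H(z(t))-H(z)|\le\eta,\qquad|a|+\sqrt L\,|b|\le C\varepsilon,\qquad\frac1T\int_0^T|R|^2dt\le C\varepsilon^2m. \tag{9}$$

*Moreover, $\Pi\big((\Psi_t\mathcal G)^c\big)\le6\delta$ for every $t\le T$.*

**Proof.** Let $\sigma$ be the first time at which $|H(z(t))-H(z)|=1$, or $T$ if there is no such time before $T$. By volume preservation,

$$\Pi(t\le\sigma,\ z(t)\in E)\le e\,\Pi(E)$$

for every measurable set $E$.

Call $t=lh+s$ *typical* if $z(t)\in\mathcal T_s$. Let $\mathcal G$ be the event that all grid times $lh\le\sigma$ are typical and that the atypical times in $[0,\sigma]$ have total length at most $h/d$. Lemma 3, a union bound, Fubini's theorem and Markov's inequality give $\Pi(\mathcal G^c)\le CNde^{-\ell}$.

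Work on $\mathcal G$ and at times $t\le\sigma$. Every step starts at a point satisfying (T1). Therefore

$$|\dot x|\le C\sqrt{d\ell},\qquad|x(t)-x_l|\le Ch\sqrt{d\ell},\qquad|\nabla V(x(t))|\le C\sqrt{Ld\ell}.$$

Together with (4), these give the bounds on $a$ and $b$ in (9). They also give the following crude bounds at all times, typical or not:

$$|R|\le C\varepsilon\sqrt{md},\qquad|R\cdot\dot x|\le C\varepsilon d\sqrt m,$$

$$h^2\Big|\frac d{dt}\Delta V(x(t))\Big|\le C\varepsilon\sqrt{md},\qquad h^2\Big|\frac d{dt}G(x(t))\Big|\le\frac{C\varepsilon\sqrt d}h .$$

At typical times, (T3) and (6) improve the third bound to $C\varepsilon\sqrt m$. Integrating within one step gives $h\,|\Delta V(x(t))-\Delta V(x_l)|\le C\varepsilon\sqrt m$. By (5), it follows that $|\operatorname{div}_vR_s(z(t))|\le C\varepsilon\sqrt m$.

Condition (T4) now gives $|R\cdot\dot x|=|R\cdot(v+a)|\le C\varepsilon\sqrt m$ at typical times. Using the crude bounds at the remaining times,

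$$\int_0^\sigma|R\cdot\dot x|\,dt\le C\varepsilon\sqrt m\,T,\qquad\int_0^\sigma|R|^2dt\le C\varepsilon^2mT .$$

Every $t\le\sigma$ is within $2h/d$ of a typical time in $[0,\sigma]$. The last crude bound therefore extends (T2) to all $t\le\sigma$, with a larger constant. Identity (7) then gives $|H(z(t))-H(z)|\le CK_0\varepsilon=\eta<1$. Thus $\sigma=T$, which proves (9).

For the last claim, note that $\Psi_t^{-1}=F\Phi_h^l\Phi_sF$, and draw $z'\sim\Pi$. Both $Fz'$ and $\Phi_sFz'$ lie in $\mathcal G$, except with probability at most $\delta+e^\eta\delta\le3\delta$. When they do, $|H(\Psi_t^{-1}z')-H(z')|\le2\eta\le1$. By volume preservation, the points satisfying this energy bound and $\Psi_t^{-1}z'\notin\mathcal G$ have measure at most $e\delta$. ∎

### C.4 Completing the proof

For $z\sim\Pi$, write $\|Y\|_{\mathcal G}^2=\mathbb E[1_{\mathcal G}Y^2]$. By Lemma 4, the law of $z(t)$ restricted to $\mathcal G$ has a density with respect to $\Pi$ that lies in $[e^{-\eta},e^\eta]$ on $\Psi_t\mathcal G$ and vanishes elsewhere. For $\phi\in L^2(\Pi)$ and bounded $f$, it follows that

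$$\|\phi(z(t))\|_{\mathcal G}\le\sqrt2\,\|\phi\|, \tag{10}$$

$$\big|\mathbb E[1_{\mathcal G}f(x(t))\phi(z(t))]-\Pi(f\phi)\big|\le C\big(\eta\|f\|+\sqrt\delta\,\|f\|_\infty\big)\|\phi\|. \tag{11}$$

For $f\in C^1$ with bounded gradient, (6), (9), (10) and the identity $\|v\cdot\nabla f\|=\|\nabla f\|$ give

$$\|f(x(t))-f(x(t'))\|_{\mathcal G}\le C|t-t'|\,\|\nabla f\|. \tag{12}$$

**Step 1: smooth functions.** Let $f$ be bounded and $C^1$, with bounded gradient and mean zero. Let $\mathcal Lu=\Delta u-\nabla V\cdot\nabla u$. The functions $\mathcal Lu$ with $u\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\pi)$ [26].

Fix such a $u$ with $\|\mathcal Lu\|\le1$. Bochner's identity and A.3 give

$$\pi\big(\|\nabla^2u\|_F^2\big)+\pi\big(\nabla u^\top\nabla^2V\,\nabla u\big)=\|\mathcal Lu\|^2\le1,\qquad\|\nabla u\|\le m^{-1/2}. \tag{13}$$

Put $\psi=v\cdot\nabla u$ and $\phi=v^\top\nabla^2u\,v-\nabla V\cdot\nabla u$. Then

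$$\mathbb E_v\phi=\mathcal Lu,\qquad\|\phi\|\le\sqrt3,\qquad\|\psi\|\le m^{-1/2}.$$

By (6),

$$\frac d{dt}\psi(z(t))=\phi(z(t))+\Xi(t),\qquad\Xi=a^\top\nabla^2u\,v+b^\top\nabla^2V\,\nabla u+R\cdot\nabla u .$$

We have $\|\frac1T\int_0^T\Xi\,dt\|_{\mathcal G}\le C\varepsilon$ by (9), (10) and (13). For the second term, use $|b^\top\nabla^2V\nabla u|\le\sqrt L\,|b|\,(\nabla u^\top\nabla^2V\nabla u)^{1/2}$. For the third, use Cauchy–Schwarz in $t$.

Let $\bar f=\frac1N\sum_{i<N}f(x_{2i})$. Along every path,

$$\frac1T\int_0^Tf\phi\,dt=\frac1T\int_0^T(f-\bar f)\phi\,dt+\bar f\,\Big[\frac{\psi(z(T))-\psi(z)}T-\frac1T\int_0^T\Xi\,dt\Big]. \tag{14}$$

On $\mathcal G$ we have $w\le2w_*$. Comparing each $t$ with the preceding even grid time and using (12),

$$\frac1T\int_0^T\|f(x(t))-\bar f\|_{\mathcal G}^2\,dt\le C\big(\mathcal V_N(f)+h^2\|\nabla f\|^2\big).$$

Also $\|\bar f\|_{\mathcal G}\le\sqrt2\|f\|$ by (10). Now integrate (14) over $\mathcal G$. Apply (11) on the left and Cauchy–Schwarz on the right:

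$$|\langle f,\mathcal Lu\rangle|\le C\Big(\sqrt{\mathcal V_N(f)}+h\|\nabla f\|+\sqrt\delta\operatorname{osc}f\Big)+C\Big(\frac1{K_0}+K_0\varepsilon\Big)\|f\| .$$

Fix $K_0$ large and then $\varepsilon_0$ small, so that the last coefficient and $\eta$ are both at most $1/2$. The supremum of the left side over $u$ is $\|f\|$. Therefore

$$\operatorname{Var}f\le C\big(\mathcal V_N(f)+h^2\|\nabla f\|^2+\delta(\operatorname{osc}f)^2\big). \tag{15}$$

This inequality is unchanged when a constant is added to $f$.

**Step 2: bounded functions.** For bounded $g$, let $f(x)$ and $\tau^2(x)$ be the mean and variance over $v$ of $g(x_1)$, where $x_1=x-\frac{h^2}2\nabla V(x)+hv$. Differentiating the Gaussian density gives

$$\nabla f(x)=h^{-1}\big(I-\tfrac{h^2}2\nabla^2V(x)\big)\,\mathbb E_v\big[(g(x_1)-f(x))v\big].$$

Hence $h|\nabla f|\le\tau$. On $\mathcal G$, the proposal $x_1$ is accepted with probability at least $1/2$. By (1),

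$$\|\tau\|^2\le\mathbb E\big(g(x_1)-P_1g(x_0)\big)^2\le2\mathcal D_1(g)+\delta(\operatorname{osc}g)^2 .$$

Next, write $(g-f)(x_1)=[g(x_1)-f(x_0)]+[f(x_0)-f(x_1)]$. The density bounds for $z(h)$ and (12) give

$$\|g-f\|^2\le2\|(g-f)(x_1)\|_{\mathcal G}^2+6\delta(\operatorname{osc}g)^2\le C\|\tau\|^2+6\delta(\operatorname{osc}g)^2 .$$

Finally, $\sqrt{\mathcal V_N}$ is a seminorm bounded by $\|\cdot\|$, because $w_*\le w_{2i}$ for each $i<N$. Thus $\mathcal V_N(f)\le2\mathcal V_N(g)+2\|g-f\|^2$. Substitute these bounds and $\operatorname{osc}f\le\operatorname{osc}g$ into (15), and use $\operatorname{Var}g\le2\operatorname{Var}f+2\|g-f\|^2$. ∎

## Appendix D: Proofs of the Theorems

### D.1 Proof of Theorem 1

Choose $c$ so that Proposition 1 applies. Let $N\ge4$ be a power of two with $K_0\le2Nh\sqrt m\le2K_0$. Given powers of two $1=n_0<\dots<n_k=N$, define the counts

$$r_{k-1}=b_{k-1}^2,\qquad r_j=\max\{b_j^2,\,2r_{j+1}\}.$$

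These are strictly decreasing powers of two. By Lemma 1 and (2), $\mathcal V_N(g)+\mathcal D_1(g)\le2\langle g,Sg\rangle$. Proposition 1 and Corollary 1 then bound the $\chi^2$-divergence after $i$ cycles by

$$e^{-ci}\beta+CNde^{-\ell}\beta^2 .$$

For the stated $\ell$, this is at most $\xi^2$ after $i=O(\log(2\beta/\xi))$ cycles. It remains to bound the cost $2\sum_jr_jn_j$ of one cycle.

**Part 1.** Let $\Lambda=N^{2^k/(2^k-1)}$. For $0\le j\le k$, let $n_j$ be the largest power of two not exceeding $\Lambda^{1-2^{-j}}$. Then $n_0=1$, $n_k=N$ and $n_{j+1}^2/n_j\le2\Lambda$.

Delete repeated values, so that $n_{j+1}\ge2n_j$. Then

$$r_jn_j\le\max\{2\Lambda,\ r_{j+1}n_{j+1}\}.$$

Downward induction gives $r_jn_j\le2\Lambda$. A cycle thus costs at most $4k\Lambda$.

**Part 2.** Let $a_i=2^i+i-1$, and let $k$ be the first index with $a_k\ge\log_2N$. Then $k\le\lceil\log_2\log_2N\rceil$. Use the lengths $N2^{-a_i}$ for $1\le i<k$, together with the length $1$.

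For $i<k$, the ratio attached to the length $N2^{-a_i}$ is $2^{a_i-a_{i-1}}$. It increases strictly with $i$, so the count equals its square. The count times the length is

$$N2^{a_i-2a_{i-1}}=N2^{3-i}.$$

For the length $1$, the squared ratio is $N^22^{-2a_{k-1}}\le N2^{3-k}$. Twice the count of the next length, if there is one, is at most $4N$. A cycle therefore costs at most $2(8N+4N)=24N$. ∎

### D.2 Proof of Theorem 2

Write $[t]$ for the distance from $t$ to $2\pi\mathbb Z$.

**Lemma 5** (Simultaneous resonance). *For $t_1,\dots,t_k>0$ and $W\ge1$, there is an integer $1\le j\le W$ such that $[jt_i]^2\le CW^{-1/(2^k-1)}t_i$ for all $i$.*

**Proof.** Put $\alpha=8W^{-1/(2^k-1)}$. If $\alpha>1$, take $j=1$ and use $[t]^2\le\pi t$.

Otherwise, order the times so that $t_1\ge\dots\ge t_k$, and set

$$W_0=1,\qquad W_i=\prod_{p\le i}\Big\lceil\frac{2\pi}{\sqrt{\alpha t_p}}\Big\rceil .$$

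Let $i$ be the first index in $\{0,\dots,k-1\}$ with $W_i^2t_{i+1}\le\alpha$, or $i=k$ if there is none. For $p<i$ we have $t_{p+1}>\alpha/W_p^2$, and hence $W_{p+1}\le8W_p^2/\alpha$. It follows that $W_i\le(8/\alpha)^{2^i-1}\le W$.

Divide the torus $(\mathbb R/2\pi\mathbb Z)^i$ into $W_i$ boxes whose $p$-th side is at most $\sqrt{\alpha t_p}$. Two of the points $j(t_1,\dots,t_i)$ with $0\le j\le W_i$ lie in the same box. Their difference gives an integer $1\le j\le W_i$ with $[jt_p]^2\le\alpha t_p$ for all $p\le i$. For $p>i$,

$$[jt_p]^2\le W_i^2t_{i+1}t_p\le\alpha t_p .\qquad∎$$

**Movement on a Gaussian.** Take the target $\mathcal N(0,\omega^{-2})$ with $h\omega\le1$, and put $y=\omega x$. Let $\theta=2\arcsin(h\omega/2)$ and $\rho=\cos(\theta/2)\ge\sqrt3/2$. A leapfrog step rotates $(\rho y,v)$ by the angle $\theta$. Therefore

$$y_n=y\cos n\theta+\rho^{-1}v\sin n\theta,\qquad H(z_n)-H(z)=\tfrac{h^2\omega^2}8(y_n^2-y^2).$$

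Let $\varphi=[n\theta]$. Then $|y_n-y|\le C\varphi(|y|+|v|)$, and the rejection probability is at most $C\varphi(|y|+|v|)^2$. Also $|\mathbb E_vy_n-y|\le\varphi^2|y|/2$. One transition $Y\to Y'$ thus satisfies

$$\mathbb E[(Y'-Y)^2\mid Y]\le C\varphi^2(1+Y^2),\qquad\big|\mathbb E[Y'-Y\mid Y]\big|\le C\varphi^2(1+|Y|^3).$$

Fix a schedule, and let $\Sigma$ be the sum of $\varphi^2$ over its transitions. Start the chain at stationarity. Splitting each increment into its conditional mean and a martingale difference gives

$$\big(\mathbb E(Y_{\rm end}-Y_0)^2\big)^{1/2}\le C\big(\sqrt\Sigma+\Sigma\big).$$

If $\Sigma$ is below a small universal constant, then $\mathbb P(Y_0>0,\ Y_{\rm end}\le0)\le1/8$. From the $2$-warm start $\pi(\cdot\mid x>0)$, the chain therefore ends in $\{x>0\}$ with probability at least $3/4$. Its total variation distance from the target is then at least $1/4$. For a random schedule, condition on the schedule and average this probability.

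**Choice of the target.** Let $\theta_0=2\arcsin(h\sqrt m/2)\le2h\sqrt m$. By convexity of $\arcsin$ on $[0,1]$, every angle $j\theta_0$ with $1\le j\le\sqrt\kappa$ arises from some $\omega^2\in[m,L]$.

Apply Lemma 5 with $W=\sqrt\kappa$ and $t_i=n_i\theta_0$, and take the target with $\theta=j\theta_0$. Every schedule of cost at most $B$ then has

$$\Sigma\le C\kappa^{-1/(2^{k+1}-2)}\,h\sqrt m\,B .$$

This is small under the stated budget. The last assertion of the theorem follows from $1/(h\sqrt m)\ge\sqrt\kappa$. ∎

### D.3 Proof of Theorem 3

**One length.** Let $n\ge2$ be even, and let $N$ be the smallest power of four with $N\ge n$. Then $N<4n$. Put $y_i=g(x_{2i})$.

Fix $0\le i<N-n/2$. Outside the event defining $\delta_n$, we have $w(z)\le e\,w_*(z_{-2i})$. A shift of indices therefore gives

$$\mathcal E_n(g)\le\frac e2\int w_*(y_{i+n/2}-y_i)^2dz+\frac{\delta_n}2(\operatorname{osc}g)^2 .$$

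There are at least $N/2$ such indices, and $\sum_i(y_{i+n/2}-y_i)^2\le4N\operatorname{var}(y)$. Averaging over $i$ bounds the first term by $4e\,\mathcal V_N(g)$. Lemma 1 with all ratios equal to four now gives

$$\mathcal E_n(g)\le100\sum_{j:\,4^j<n}\mathcal D_{4^j}(g)+\frac{\delta_n}2(\operatorname{osc}g)^2. \tag{16}$$

**The sequence.** Let $q_j=\mu(n>4^j)$ for $j\ge0$, so that $q_0=1$. Take any weights with

$$p_j\ge q_j,\qquad p_j\ge2p_{j+1},\qquad\Gamma:=\sum_j4^jp_j<\infty .$$

For $p_j>0$, put $\nu_j=\lfloor\log_2(p_0/p_j)\rfloor$. These integers are strictly increasing, and $\nu_0=0$. In slot $t=1,2,\dots$, make two transitions of length $4^j$ if $\nu(t)=\nu_j$, and skip the slot if there is no such $j$. The sequence depends only on the ratios of the weights.

**Contraction.** Choose $K$ such that $R:=2^K/p_0\in[4/\gamma,8/\gamma)$, and divide the slots into consecutive blocks of $2^K$. Each block consists of the same nested cycle followed by one more slot.

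Let $j_0$ be the first index with $p_j=0$ or $\nu_j\ge K$. For $j<j_0$, the cycle has count $2^{K-1-\nu_j}\ge Rq_j/2$ at length $4^j$. Also $q_{j_0}\le1/R\le\gamma/4$.

Use (16) for $n\le4^{j_0}$, and $\mathcal E_n(g)\le2\operatorname{Var}g$ for larger $n$. With (2), this gives

$$\mathcal E_\mu(g)\le50\gamma\langle g,Sg\rangle+\frac\gamma2\operatorname{Var}g+\frac{\delta_\mu}2(\operatorname{osc}g)^2 .$$

The hypothesis of the theorem then yields

$$\operatorname{Var}g\le100\langle g,Sg\rangle+\frac{2\zeta+\delta_\mu}\gamma(\operatorname{osc}g)^2 .$$

Corollary 1 therefore applies with $A=100$.

**Cost.** In the first $i$ blocks, at most $i2^{K-\nu_j}\le2iRp_j$ slots use the length $4^j$. These blocks cost at most $4iR\Gamma\le32i\Gamma/\gamma$ steps. A budget of $B$ thus completes at least $\lfloor\gamma B/(32\Gamma)\rfloor$ blocks. This proves the stated bound with $\Gamma$ in place of $\bar n$.

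**Choice of weights.** For a given $\mu$, take $p_j=\sum_{i\ge j}2^{i-j}q_i$. Then $p_j=q_j+2p_{j+1}$, and

$$\Gamma\le2\sum_i4^iq_i\le\tfrac83\,\bar n .$$

For the last claim, take $p_j=\bar n4^{-j}$ when $4^j<n_{\max}$, and $p_j=0$ otherwise. Markov's inequality gives $p_j\ge q_j$, and $\Gamma=\bar n\lceil\log_4n_{\max}\rceil$. Here $\nu_j=2j$, so the sequence depends only on $n_{\max}$. ∎
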